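\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}
\usepackage{bm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\pls{{\sf PLS}}
\def\room{{\sf room}}
\def\df{{\sf def}}

\begin{document}

\title{On the Complexity of Equilibria in\\ Colorful Bin Packing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of computing equilibria in colorful bin packing games. Each player places one item in a bin, items of the same color may not be adjacent, and the cost of a bin is divided among its items in proportion to their weights. A (pure) Nash equilibrium is known to be computable in polynomial time when all weights are equal. When the weights are the sizes of the items (the proportional cost function), only pseudo-polynomial algorithms are known.
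We prove that computing a Nash equilibrium is \pls-complete already with two colors, even if every weight is within a factor $1\pm\epsilon$ of the corresponding size, for any fixed $\epsilon>0$.
We then prove that, under the proportional cost function itself, it is \pls-complete to compute a packing which is stable against coalitions of at most two players. The second result holds with two colors and also in the classical game without colors, where Nash equilibria can be found in polynomial time.
Both problems can be solved in pseudo-polynomial time. The complexity of Nash equilibria with colors and exactly proportional costs remains open.
\end{abstract}

\section{Introduction}
In one-dimensional bin packing, items of given sizes must be distributed among identical bins of bounded capacity. Bil\`o \cite{B06} turned this problem into a game by giving every item to a selfish player, who pays a share of the cost of the bin she chooses. The shares are equal under the {\em egalitarian} cost function \cite{MDHTYZ13}, and they follow the sizes of the items under the {\em proportional} one \cite{B06}. Both are special cases of the {\em weighted} cost function of D\'osa and Epstein \cite{DE12}, in which the shares follow weights attached to the items.

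Pure Nash equilibria of these games exist by a potential argument. Such an argument, however, does not say whether an equilibrium can be found in reasonable time, by the players or by anyone else. For the proportional cost function, two extreme cases are understood. A Nash equilibrium can be computed in polynomial time \cite{YZ08}, while computing a packing which resists coalitions of every size is NP-hard \cite{EK11}.

Bil\`o, Cellinese, Melideo and Monaco \cite{BCMM17} introduced {\em colorful bin packing games}, in which the items of a bin form a stack and adjacent items must have different colors. Games with two colors are called {\em black and white}. They gave an algorithm which finds a Nash equilibrium in polynomial time under the egalitarian cost function. Under the proportional one, it solves a knapsack problem for each bin and takes pseudo-polynomial time. Solving knapsack problems exactly looks like far more than stability against a single player should require. In this paper we ask whether it can be avoided.

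\noindent{\bf Our Contribution.}
We give a negative answer in two settings, unless every problem in the class \pls\ of local search problems can be solved in polynomial time.

We first consider Nash equilibria. We show that computing one is \pls-complete in black and white games under the weighted cost function, even if every weight lies between $1-\epsilon$ and $1+\epsilon$ times the size of its item (Theorem \ref{thm:nash}). Hence, finding a packing which no single item wants to leave is as hard as finding a local optimum of any problem in \pls.

We then consider the proportional cost function and let two players move together. This is a natural deviation in the presence of colors, since an item may be able to enter a bin only together with a separator. We show that computing a $k$-strong equilibrium is \pls-complete for every fixed $k\geq 2$, both in black and white games and in games without colors (Theorem \ref{thm:pair}). Together with \cite{YZ08}, this determines the complexity of the classical game for every fixed coalition size.

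Both theorems extend to any number $m\geq 2$ of colors. They need sizes written in binary, because the algorithm of \cite{BCMM17} can be adapted to solve both problems in pseudo-polynomial time (Proposition \ref{prop:upper}). We do not settle the case in which there are colors, deviations are unilateral and costs are exactly proportional. Theorem \ref{thm:nash} shows that a polynomial time algorithm for that case would have to rely on the exact equality of weights and sizes, under the complexity assumption above.

The difficulty in both reductions is that all bins are identical and open to all items, so there is no graph in which to embed a circuit. We make a bin evaluate a circuit while it fills up. Its input is determined by the items which the best bin of the packing leaves available, and its output competes with that bin. Bins holding obsolete computations must then be forced to release their items. In Theorem \ref{thm:nash} this is done by the colors: the best bin either absorbs almost all separators or leaves them free, and this decides which other bins can exist.

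\noindent{\bf Related Work.}
The efficiency of equilibria in bin packing games is studied in \cite{B06,DE12,EK11,MDHTYZ13} and, with colors, in \cite{BCMM17}. The length of the longest sequences of improving deviations is studied in \cite{DE14}. Repeatedly packing a bin of maximum weight gives a strong equilibrium in games without colors \cite{DE12,EK11}, and the algorithm of \cite{BCMM17} follows the same scheme. Its subproblem, the colored knapsack problem, was recently solved in pseudo-polynomial time for any number of colors \cite{CHM26}. For black and white and colorful bin packing as optimization problems, see \cite{BBDEKLT15,DE14b}.

The class \pls\ was defined in \cite{JPY88}. Its complete problems include finding a locally maximum cut \cite{SY91} and finding a Nash equilibrium of a congestion game \cite{FPT04}. Equilibria against coalitions of bounded size are studied in \cite{AFM09}. For the related problem of scheduling on identical machines, \cite{RSV24} exhibits exponentially long sequences of improving exchanges of three jobs.

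We use three ideas from earlier work. Writing constraints in the digits of large numbers is the standard technique for knapsack problems \cite{K72}. That greedy packing can evaluate a circuit is known from the P-completeness of First Fit Decreasing \cite{AMW89}. Letting copies of a circuit take turns in improving a solution is common in \pls-hardness proofs \cite{K90,SY91}.

We are not aware of any earlier \pls-hardness result for equilibria of one-dimensional bin packing games.

\section{Model and Preliminaries}
A {\em colorful bin packing game} has $n$ items, each controlled by its own player, and $n$ bins of integer capacity $Q$. Item $x$ has an integer size $s_x\in[1,Q]$, an integer weight $w_x\geq 1$ and one of $m$ colors. Numbers are written in binary, and dividing them by $Q$ gives the usual bins of unit capacity. A game {\em without colors} is one in which all items have different colors.

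A {\em strategy profile} distributes the items among the bins, respecting the capacity, and orders each bin from bottom to top. An item is {\em misplaced} if it is adjacent to an item of its own color. A bin or a profile is {\em feasible} if it has no misplaced item. For a set $B$ of items, let $s(B)$ and $w(B)$ be its total size and weight, and let $\room(B)=Q-s(B)$.

Under the {\em weighted cost function}, a misplaced item pays $\infty$, and any other item $x$ in a bin $B$ pays $w_x/w(B)$. Thus, an item which is not misplaced wants its bin to be as heavy as possible. The {\em proportional cost function} is the case in which $w_x=s_x$ for all $x$.

As in \cite{BCMM17}, a player deviates by taking her item from any position of its bin and putting it on top of another bin with enough room. A {\em Nash equilibrium} is a profile in which no such deviation lowers the cost of its player. It is feasible, since a misplaced item can move to an empty bin.

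A coalition deviates by removing its items and putting them, in an order of its choice, on top of bins other than their own. The deviation is {\em valid} if afterwards all destination bins are feasible and within capacity. It is {\em improving} if every member pays strictly less. A {\em $k$-strong equilibrium} is a feasible profile with no valid improving deviation of at most $k$ players. For $k=1$ these are exactly the Nash equilibria.

\begin{proposition}\label{prop:upper}
Under the weighted cost function, computing a $k$-strong equilibrium is in \pls\ for every fixed $k\geq 1$. Moreover, a profile which is a $k$-strong equilibrium for all $k$ can be computed in pseudo-polynomial time.
\end{proposition}
\begin{IEEEproof}
Consider a valid improving deviation from a feasible profile. Call a bin {\em involved} if it loses or receives an item, and let $\omega$ be the largest weight of an involved bin before the deviation. We claim that some destination bin ends up with weight more than $\omega$. Indeed, take an involved bin of weight $\omega$. If it loses an item, this item ends up in a heavier bin. Otherwise, its own weight grows.

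Now perform the deviation and split every bin which is not feasible into singletons. The new profile is feasible, and the non-increasingly sorted vector of bin weights has grown lexicographically. This vector can be encoded by an integer of polynomial length, there are polynomially many deviations for fixed $k$, and the profile of singletons is feasible. This proves membership in \pls.

For the second claim, follow \cite{BCMM17} and repeatedly open a feasible bin of maximum weight among the remaining items. Such a bin can be found with $O(Qn^4)$ arithmetic operations for any number of colors \cite[Proposition 2]{CHM26}. In any deviation, all items of involved bins were available when the first involved bin was opened. Hence no feasible destination bin can be heavier than that bin, and no valid deviation is improving.
\end{IEEEproof}

Both reductions start from the following problem. For $q\in\{0,1\}^d$ and $\beta\in\{0,1\}$, write $\beta\triangleright q=(\beta,q_1,\ldots,q_{d-1})$.

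\medskip
\noindent{\sf Shift}: Given a Boolean circuit computing a function $U:\{0,1\}^d\to\mathbb{Z}_{\geq 0}$ in binary, find $q$ such that $U(\beta\triangleright q)\leq U(q)$ for both values of $\beta$.
\medskip

\begin{lemma}\label{lem:shift}
{\sf Shift} is \pls-hard.
\end{lemma}
\begin{IEEEproof}
The problem {\sf Flip} is \pls-complete \cite{JPY88}: given a circuit computing $V:\{0,1\}^p\to\mathbb{Z}_{\geq 0}$, find a string whose value cannot be increased by changing one bit. Let $S(x)$ be the first string of maximum value among those differing from $x$ in exactly one bit.

Set $d=2p$. For $x\in\{0,1\}^p$ and $0\leq j<p$, call $(x,j)$ a {\em parse} of $q$ if $q$ begins with the last $j$ bits of $S(x)$ followed by $x$. Every $q$ has at most one parse for each $j$, and it has one for $j=0$. Let $U(q)$ be the maximum of $pV(x)+j$ over all parses of $q$. A circuit for $U$ can be built in polynomial time.

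Let $q$ solve {\sf Shift} and let $(x,j)$ attain $U(q)$. Let $\beta$ be the bit of $S(x)$ which precedes its last $j$ bits. If $j<p-1$, then $(x,j+1)$ is a parse of $\beta\triangleright q$, which contradicts the choice of $q$. So $j=p-1$ and $(S(x),0)$ is a parse of $\beta\triangleright q$. This gives $pV(S(x))\leq pV(x)+p-1$. Hence $V(S(x))\leq V(x)$, and $x$ solves {\sf Flip}.
\end{IEEEproof}

We next describe the form of the games we construct. Each item is either {\em small} or an {\em anchor}. It has a vector of integer {\em digits} $(\delta_0,\ldots,\delta_{L+1})$, possibly negative, and an integer {\em remainder} $r\geq 0$. Digits and remainders which are not mentioned are zero. For parameters $R$ and $u$, let
$$u_j=R^{L+1-j}u,\qquad \mu=r+\sum_j\delta_ju_j.$$
A small item has size $\mu$ and an anchor has size $Q-\mu$. The positions of the vector are called {\em levels}. The {\em level} of a small item with a nonzero vector is the position of its first nonzero digit. This {\em leading digit} will always be positive. Thus, later levels contain smaller items.

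The parameters are chosen after the digits and remainders, in the following order. The base $R$ is at least $1000$ and at least ten times the sum of the absolute values of all digits. The unit $u$ is at least ten times the sum of all remainders. The capacity $Q$ is at least ten times the sum of all values $\mu$. All these numbers have polynomial length. No bin holds two anchors, and a bin without an anchor has size at most $Q/10$.

Let $B$ be a set of items with exactly one anchor. Its {\em residual} $\rho$ is the vector of the anchor minus the vectors of the small items of $B$. Its {\em front} is the first level $j$ with $\rho_j\neq 0$, or $\infty$ if $\rho=0$.

\begin{fact}\label{fact:digits}
If $\rho_i=0$ for all $i<j$, then
$$|\room(B)-\rho_ju_j|<u_j/4.$$
In particular, a set with finite front $j$ fits in a bin if and only if $\rho_j>0$.
\end{fact}
\begin{IEEEproof}
The levels after $j$ contribute at most $\frac{R}{10}\cdot\frac{u_j}{R-1}\leq u_j/9$ in absolute value. The remainders contribute at most $u/10$.
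\end{IEEEproof}

The {\em demand} of $B$ at level $j$ is the $j$th digit of its anchor minus the $j$th digits of its small items of levels before $j$. If $j$ precedes the front, the leading digits of the items of level $j$ in $B$ add up to this demand.

Finally, we explain how circuits are represented. A {\em program} is a circuit of two-input NOR gates. Its inputs are constants or bits {\em read} from named {\em links}, and it {\em writes} some of its bits on other links. Among its bits, $d$ form its {\em state} $q$, and the binary digits of $U(q)$ are the outputs of distinct gates, called {\em value gates}.

Each program has an anchor, called its {\em collector}. Each gate output and each bit read by the program has its own small {\em signal} item. We regard the bit as $1$ when its signal is in the bin of the collector, and as $0$ otherwise. We say that the collector {\em asks for} $a+\sum_i\lambda_ib_i$ at level $j$, where the $b_i$ are bits of its program, to mean the following: the $j$th digit of the collector is $a$, and the $j$th digit of the signal of $b_i$ is $-\lambda_i$. Constant bits are included in $a$, and repeated bits are merged. These signals will always have levels before $j$. We often identify an anchor with the bin which contains it.

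\section{Complexity of Nash Equilibria in Black and White Games}
In this section we prove our main result.

\begin{theorem}\label{thm:nash}
Fix $m\geq 2$ and $\epsilon\in(0,1)$. Under the weighted cost function, computing a Nash equilibrium of a colorful bin packing game with $m$ colors is \pls-complete, even if $(1-\epsilon)s_x\leq w_x\leq(1+\epsilon)s_x$ for every item $x$.
\end{theorem}

\begin{IEEEproof}
Membership follows from Proposition \ref{prop:upper}. We reduce from {\sf Shift} with $m=2$. For larger $m$, add one item of size and weight $Q$ for each further color.

The plan is as follows. Programs are arranged in a cycle, in which {\em heavy} and {\em light} ones alternate. A collector needs a unique item $z$ to finish its computation, so at most one is finished. A finished heavy collector absorbs most black items, which prevents the other heavy collectors from working. A finished light collector leaves them free, which allows two traps to stop the other light collectors. In both cases, nothing interferes with the next collector in the cycle. It reads the state of the finished one, and takes $z$ from it unless a solution has been reached.

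\smallskip
\noindent{\em Programs.}
There are five programs $P_0,\ldots,P_4$, connected by the arcs
$$02,\quad 12,\quad 23,\quad 34,\quad 40,\quad 41.$$
Programs $P_0,P_1,P_3$ are heavy and $P_2,P_4$ are light, so every arc joins the two classes. For each arc $ac$ and each $i\in\{1,\ldots,d\}$, there is a link $(ac,i)$. Program $P_a$ writes the $i$th bit of its state on it, and $P_c$ reads it. There is one more link $\ast$, on which $P_0$ writes $0$ and $P_1$ writes $1$, and which $P_2$ reads. The states are as follows:
\begin{itemize}
\item for $\beta\in\{0,1\}$, the state of $P_\beta$ is $\beta\triangleright p$, where $p$ is the string read on arc $4\beta$;
\item the state of $P_2$ is the string read on arc $\gamma2$, where $\gamma$ is the bit read on $\ast$;
\item the states of $P_3$ and $P_4$ are the strings read on arcs $23$ and $34$, respectively.
\end{itemize}

We order links and gates so that every bit is available before it is used. First comes $\ast$. Then, for $i=1,\ldots,d$, come the links $(02,i)$ and $(12,i)$, the gates by which $P_2$ selects its $i$th state bit, and the links $(23,i)$, $(34,i)$, $(40,i)$, $(41,i)$. The remaining gates come last, in topological order. Following this order and starting from level $3$, we give one level to each gate and two consecutive levels to each link. The next level is $L$.

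\smallskip
\noindent{\em Items.}
The following small items are called {\em ordinary}. All of them are white, and so are the collectors.
\begin{itemize}
\item Items $e_2$, $e_4$ and $z$ have levels $1$, $2$ and $L$, respectively, and leading digit $10$. For $a\in\{2,4\}$, the collector of $P_a$ asks for $10$ at the level of $e_a$. Every collector asks for $10$ at level $L$.
\item The level of a gate with inputs $b,b'$ has three items, with leading digits $10$, $11$ and $12$. The collector of its program asks for $10+b+b'$. The signal of the gate is the item with leading digit $10$.
\item A link with levels $j$ and $j+1$ has two items $\ell_0,\ell_1$ of level $j$, both with leading digit $10$. Item $\ell_1$ also has digit $1$ at level $j+1$. There are three items of level $j+1$, with leading digits $10$, $11$ and $12$. The reader and the writers of the link ask for $10$ at level $j$. At level $j+1$, a writer of bit $b$ asks for $13b$ and the reader asks for $11$. The signal of the bit read is the item with leading digit $11$.
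\end{itemize}

Let $N$ be twice the number of ordinary items plus $8$, and set
\begin{align*}
K&=3N+2, & M&=4N+10K+1,\\
g&=4M, & r^*&=2M-K-6N.
\end{align*}
Heavy collectors ask for $K$ at level $0$ and have remainder $r^*$. Light collectors have remainder $N$. The other items are:
\begin{itemize}
\item for each ordinary item $x$, a white anchor with the same digits as $x$ and remainder $g$, called the {\em home} of $x$;
\item for $a\in\{2,4\}$, a white anchor with digit $K$ at level $0$, digit $10$ at the level of $e_a$ and remainder $g$, called the {\em trap} of $e_a$;
\item a white anchor with digit $10$ at level $L$ and remainder $N$, called the {\em starter}, which we regard as light;
\item $5K$ white small {\em ballast} items, each with digit $1$ at level $0$;
\item $M$ black and $2M$ white small {\em dust} items, each with remainder $1$;
\item $2M$ black anchors with remainder $1$, called {\em cells}.
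\end{itemize}
Observe that $N$ counts the white items other than ballast and dust, and that the total size of the dust is less than $g$.

\smallskip
\noindent{\em Weights.}
We first assign {\em bonuses}. In each program, the signal of the value gate which stands for $2^i$ has bonus $4g\cdot 2^i$. The collectors of $P_0,\ldots,P_4$ have bonuses $2g,2g,3g,4g,5g$, respectively. The starter has bonus $g$, each trap has bonus $-2g$, and all other bonuses are zero. For an ordinary item $x$ of level $j$, let
$$h(x)=\begin{cases}12u_{j+1}&\text{if $x$ is the item $\ell_0$ of a link,}\\ 13u_{j+1}&\text{otherwise.}\end{cases}$$
The weight of a small item is its size plus its bonus. The weight of an anchor is its size plus its remainder plus its bonus, decreased by $h(x)$ if the anchor is the home of $x$.

We choose $u$ to be at least $10/\epsilon$ times the sum of all remainders and of the absolute values of all bonuses. We choose $Q$ to be at least $10/\epsilon$ times the sum of all values $\mu$. Then weight and size differ by at most $\epsilon u$ for an ordinary item and by at most $u_0\leq\epsilon Q/10$ for an anchor. They coincide for ballast and dust. So the weights satisfy the condition of the theorem. Moreover, a bin has weight more than $Q/2$ if it has an anchor, and at most $Q/5$ otherwise.

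Let $\df(B)=Q-w(B)$ be the {\em deficit} of a bin. Players want to minimize it. Let $h_B=h(x)$ if $B$ is the home of $x$, and $h_B=0$ otherwise. For a bin with an anchor,
\begin{equation}\label{eq:def}
\df(B)=h_B+\sum_j\rho_ju_j-{\sf bonus}(B)-{\sf dust}(B),
\end{equation}
where the last two terms are its total bonus and its number of dust items. As in Fact \ref{fact:digits}, if $\rho_i=0$ for all $i<j$, then
\begin{equation}\label{eq:est}
|\df(B)-h_B-\rho_ju_j|<u_j/4.
\end{equation}
By (\ref{eq:est}) when the front is finite, and by (\ref{eq:def}) when it is not, the home $H$ of $x$ always satisfies
\begin{equation}\label{eq:home}
\df(H)\geq h(x)-u/10.
\end{equation}

\smallskip
From now on, fix a Nash equilibrium. Call a collector or the starter {\em finished} if its residual is zero. A finished bin contains $z$, so there is at most one. We begin by locating the dust.

\begin{lemma}\label{lem:white}
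A finished bin is heavier than every other bin. Every white dust item lies in a cell or in a finished bin.
\end{lemma}
\begin{IEEEproof}
A finished bin has deficit at most $-g$. A cell has deficit $0$ when it is alone and $-1$ when it holds a dust item, which must be white. All other bins have positive deficit. This is clear for bins without an anchor, and it follows from (\ref{eq:est}) and (\ref{eq:home}) for bins with finite front and for homes. A trap with zero residual holds no ordinary item other than its item $e_a$, so its deficit is $2g-{\sf dust}(B)>0$.

If a white dust item is not in a cell, then some cell is alone and the item can move there. So its current bin has deficit at most $-1$, and must be finished.
\end{IEEEproof}

\begin{lemma}\label{lem:black}
{\em (i)} If no heavy collector is finished, some black dust item is alone in its bin.
{\em (ii)} If a heavy collector is finished, every other bin holds fewer than $K$ ballast items.
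{\em (iii)} In both cases, every bin with an anchor, positive room and $\rho_0=0$ has a black item on top.
\end{lemma}
\begin{IEEEproof}
In a feasible bin, the numbers of black and white items differ by at most one. So a bin with a white item has at most twice as many black items as white ones, and a non-empty bin with no white item is a singleton.

Assume that no heavy collector is finished. A finished bin, if there is one, has space for only $N$ dust items. By Lemma \ref{lem:white}, at most $2N+5K$ white items lie outside the cells. Their bins hold at most $4N+10K<M$ black items, and cells hold no black dust. This proves {\em (i)}.

Now let $T$ be a finished heavy collector. It holds $K$ ballast items and $\nu$ other white items which are not dust, where $1\leq\nu\leq N-1$. These leave space for exactly $r^*$ dust items. We claim that this space is used up. Otherwise, by Lemma \ref{lem:white}, every dust item whose color differs from that of the top of $T$ is already in $T$. This is impossible for the white dust, because $2M>r^*$. It is also impossible for the black dust: $M$ black items need at least $M-1-K-\nu$ white dust items with them, for a total of at least $2M-K-N>r^*$.

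Let $T$ hold $b$ black items, and hence $r^*-b+K+\nu$ white ones. Feasibility gives $|2b-(r^*+K+\nu)|\leq 1$, so that
$$5N/2\leq M-b\leq 3N.$$
Any other bin with ballast thus holds at most $3N$ black items and at most $3N+1<K$ white ones. This proves {\em (ii)}, and shows that such a bin either has no anchor or has front $0$. By Lemma \ref{lem:white}, the bins other than $T$ which have a white item and no ballast hold at most $2N$ black dust items altogether. So some black dust item outside $T$ is alone or is packed with ballast.

In both cases, we have found a black dust item in a bin of deficit more than $u_0/2$. By (\ref{eq:est}), a bin with an anchor and $\rho_0=0$ has deficit less than $u_0/2$. If it had positive room and a white top, this item would move there. This proves {\em (iii)}.
\end{IEEEproof}

The next lemma shows that an ordinary item joins a bin only when all levels up to its own are filled exactly.

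\begin{lemma}\label{lem:home}
Every ordinary item $x$ lies in a bin of deficit at most $h(x)$. This bin has an anchor, and its front comes after the level of $x$. No home holds an ordinary item other than its own.
\end{lemma}
\begin{IEEEproof}
Call $x$ {\em settled} if its bin has deficit at most $h(x)$. For a settled item, the second sentence of the lemma follows from (\ref{eq:est}).

Let $x$ have level $j$, and call {\em foreign} any other ordinary item in its home $H$. The sizes of distinct ordinary items differ by more than $g$. Hence foreign items are smaller than $x$, and $H$ cannot hold both $x$ and a foreign item. We claim that, if $H$ holds foreign items, they cannot all be settled. Suppose they are. By (\ref{eq:home}), none of them has a level after $j$. So they have level $j$, and their leading digits add up to that of $x$. This forces $x=\ell_1$, with $\ell_0$ as the only foreign item. But then (\ref{eq:home}) gives $\df(H)>12u_{j+1}=h(\ell_0)$, a contradiction.

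Now assume that $x$ is the smallest item which is not settled. It is not in $H$, where its deficit would be at most $h(x)$ by (\ref{eq:def}). By the claim, $H$ holds only its anchor and dust. So $x$ fits in $H$, whose top is black by Lemma \ref{lem:black}, and gains by moving there. Thus all items are settled, and the claim also gives the last sentence of the lemma.
\end{IEEEproof}

It follows that an ordinary item is at home or in a collector, with two exceptions: $e_a$ may be in its trap and $z$ may be in the starter. We now show that collectors follow their programs.

\begin{lemma}\label{lem:run}
A collector holds no ordinary item at or after its front. At the levels before its front:
\begin{itemize}
\item it holds nothing where it asks for nothing;
\item at a gate with inputs $b,b'$, it holds the item with leading digit $10+b+b'$, so the gate is evaluated correctly;
\item at a link which it reads, it holds either $\ell_0$ followed by the item with leading digit $11$, and reads $1$, or $\ell_1$ followed by the item with leading digit $10$, and reads $0$;
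\item at a link on which it writes $b$, it holds $\ell_b$, followed by the item with leading digit $12$ if $b=1$ and by nothing if $b=0$.
\end{itemize}
If the front is the second level of a link, the last two statements apply to its first level only.
\end{lemma}
\begin{IEEEproof}
The first sentence follows from Lemma \ref{lem:home}. We prove the rest by induction on the levels. The signals held so far belong to the program of the collector. So its demand is what it asks for, minus $1$ at the second level of a link whose item $\ell_1$ it holds. Demands are at most $13$ and leading digits are at least $10$. Hence a positive demand before the front is met by a single item. This gives all statements except that a writer of $b$ cannot hold $\ell_{1-b}$.

Let the link have levels $j$ and $j+1$. If $b=0$ and the writer holds $\ell_1$, its demand at level $j+1$ is $-1$, and it exceeds the capacity by Fact \ref{fact:digits}. If $b=1$ and it holds $\ell_0$, its demand at level $j+1$ is $13$, which cannot be met. So its front is $j+1$ and $\rho_{j+1}=13$. By (\ref{eq:est}), its deficit exceeds $h(\ell_0)$, contradicting Lemma \ref{lem:home}.
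\end{IEEEproof}

By (\ref{eq:def}), a finished bin has deficit $-gv-{\sf dust}(B)$, where its {\em value} $v$ is $1$ for the starter. For the collectors of $P_0,\ldots,P_4$ with state $q$, Lemma \ref{lem:run} shows that $v$ is $4U(q)$ plus $2,2,3,4,5$, respectively.

\begin{lemma}\label{lem:clock}
There is a finished bin $T$. Every other collector in the class of $T$ (heavy or light) holds no ordinary item. Every collector in the opposite class has $\rho_0=0$. If $T$ is heavy, the traps hold no ordinary item.
\end{lemma}
\begin{IEEEproof}
Light collectors cannot hold ballast, so they always have $\rho_0=0$. If a heavy collector is finished, then the traps and the other heavy collectors have front $0$ by Lemma \ref{lem:black}. They hold no ordinary item by Lemma \ref{lem:home}, and we are done.

Assume that no heavy collector is finished. Only the three heavy collectors and the two traps have both an anchor and space for ballast, and each holds at most $K$ ballast items. Suppose that one of them, say $B$, holds fewer. Then some ballast item is in a bin without an anchor. Bin $B$ has front $0$, so it holds no ordinary item, and the ballast item fits in it. The top of $B$ is black, since otherwise the lone dust item of Lemma \ref{lem:black}(i) would move there. So the ballast item gains by moving to $B$, a contradiction. Hence these five bins have $\rho_0=0$.

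Suppose that a light collector is not finished and holds its item $e_a$. Its deficit exceeds $3u/4>2g$. The item fits in its trap, whose top is black by Lemma \ref{lem:black}, and the move gives deficit at most $2g$. This is a contradiction. So the front of an unfinished light collector is the level of its item $e_a$, and it holds no ordinary item.

Finally, if no bin is finished, then $z$ is at home. The starter holds at most two dust items and has a black top, so $z$ gains by moving there. Hence $T$ exists.
\end{IEEEproof}

If $T$ is the collector of $P_a$, call {\em successors} of $T$ the collectors of the programs $P_c$ such that $ac$ is an arc. If $T$ is the starter, let its successor be the collector of $P_3$.

\begin{lemma}\label{lem:next}
Every successor $B$ of $T$ has front $L$. On every link written by $T$ and read by $B$, it reads the bit written by $T$.
\end{lemma}
\begin{IEEEproof}
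Let $j$ be the front of $B$. By Lemma \ref{lem:clock} we have $j\geq 1$, and $j\leq L$ because $z$ is in $T$. Assume that $j<L$. We claim that some item $x$ of level $j$ which continues the pattern of Lemma \ref{lem:run} is at home.

The items of a gate are used by only one collector. If $B$ needs an item $e_a$, then $T$ is heavy and the trap does not hold it. It remains to consider links. The collectors at the other end of a link of $B$ are in the class of $T$, so only $T$ among them holds ordinary items. Since no two arcs are opposite, $T$ reads no link written by $B$. So the items which $B$ needs for writing are at home. This includes the link $\ast$, whose two writers use disjoint items. On a link read by $B$, bin $T$ holds at most one of $\ell_0,\ell_1$, and neither of the second-level items with leading digits $10$ and $11$. This proves the claim.

After adding $x$ to $B$, the residual is zero up to level $j$, non-negative everywhere and positive at level $L$. So $x$ fits. The new digit $\rho_{j+1}$ is at most $12$, and at most $11$ if $x$ is an item $\ell_0$. By (\ref{eq:est}), the new deficit is less than $h(x)-3u_{j+1}/4$. By (\ref{eq:home}), this is less than the deficit of the home of $x$. As the top of $B$ is black by Lemma \ref{lem:black}, $x$ has an improving deviation. Hence $j=L$.

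If $T$ writes $b$ on a link read by $B$, then $T$ holds $\ell_b$. So $B$ holds $\ell_{1-b}$ and reads $b$.
\end{IEEEproof}

We can now conclude the proof. Let $B$ be a successor of $T$. It holds no white dust by Lemma \ref{lem:white}. So it holds at most $N$ dust items if it is light, and at most $K+N\leq r^*$ if it is heavy. In both cases its dust does not exceed the remainder of its anchor, and $z$ fits in $B$. The top of $B$ is black, so $z$ may move there, and the move would finish $B$. Since the dust weighs less than $g$ in total, the equilibrium condition implies that the value $B$ would reach is at most the value of $T$.

This excludes that $T$ is the starter. It also excludes that $T$ is the collector of one of $P_0,\ldots,P_3$. Indeed, by Lemma \ref{lem:next}, its successor would have the same state and a value larger by one. So $T$ is the collector of $P_4$. Let $q$ be its state. Its two successors have states $0\triangleright q$ and $1\triangleright q$, so that
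$$4U(\beta\triangleright q)+2\leq 4U(q)+5\qquad\text{for }\beta\in\{0,1\}.$$
As $U$ is integer valued, $q$ solves {\sf Shift}. The game can be built, and $q$ can be read from $T$, in polynomial time.
\end{IEEEproof}

\section{Complexity of $k$-Strong Equilibria under the Proportional Cost Function}
The previous reduction needs finished bins whose room is not determined by their weight, which is impossible under the proportional cost function. In this section we show that deviations of two players can take over this role. The finished bin will hold one of six keys, and this key will decide which collector is allowed to work.

\begin{theorem}\label{thm:pair}
Fix $k\geq 2$. Under the proportional cost function, computing a $k$-strong equilibrium is \pls-complete for games with any fixed number $m\geq 2$ of colors, and also for games without colors.
\end{theorem}

\begin{IEEEproof}
Membership follows from Proposition \ref{prop:upper}. Every $k$-strong equilibrium is $2$-strong, and further colors can be added through items of size $Q$. So it suffices to reduce {\sf Shift} to the case $k=m=2$, by an argument which remains valid when colors are ignored.

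\smallskip
\noindent{\em Programs.}
Let $W$ be a power of two larger than every number which the output bits of the circuit for $U$ can represent. Let $f(q)$ be the smallest bit $\beta$ maximizing $U(\beta\triangleright q)$. There are six programs $\tau=(t,\beta)$, with {\em phase} $t\in\{0,1,2\}$ and $\beta\in\{0,1\}$. Phases are always reduced modulo $3$.

There is a link $(t,i)$ for each phase $t$ and each $i\in\{1,\ldots,d-1\}$. Program $(t,\beta)$ reads a bit $p_i$ on each link $(t-1,i)$, and its state is $q=(\beta,p_1,\ldots,p_{d-1})$. It writes $q_i$ on each link $(t,i)$, and it computes $U(q)$ and $f(q)$.

Levels $1,\ldots,6$ are {\em control levels}, one for each program. They are followed by one level for each link, in order of non-decreasing $i$, and by one level for each gate, in topological order. The next level is $L$. Again, every bit is available before it is used.

\smallskip
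\noindent{\em Items.}
We list the small items of each level by their leading digits.
\begin{itemize}
\item The control level of $\tau$ has white items $e_\tau$ ($100$) and $x_\tau$ ($101$), and black items $x'_\tau$ ($130$) and $e'_\tau$ ($132$). The collector of $\tau$ asks for $232$.
\item The level of link $(t,i)$ has white items $100$, $101$ and black items $130$, $140$, $141$, $144$, $145$. A writer of bit $b$ asks for $230+b$. The reader $(t+1,\beta)$ asks for $241+4\beta$, and its signal is item $141+4\beta$.
\item The level of a gate with inputs $b,b'$ has a white item $100$ and black items $130$, $131$, $132$. The collector of its program asks for $230+b+b'$, and the signal is item $130$. The signal of a value gate which stands for $2^i$ has remainder $2^i$.
\item Level $L$ has a white item $z$ ($100$) and, for each $\tau=(t,\beta)$, a black {\em key} $y_\tau$ ($130+2t+\beta$). A collector of phase $t$ asks for $230+2t'+f(q)$, where $t'$ is the phase after $t$.
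\end{itemize}

Collectors are white and have remainder $W$. The other anchors are:
\begin{itemize}
\item a white {\em starter}, with digit $230$ at level $L$ and remainder $W+1$;
\item for each $\tau$, three white {\em switches} $S^1_\tau$, $S^2_\tau$, $S^3_\tau$, with remainders $W+2$, $W+3$, $W+4$, whose vectors are the sums of the vectors of the pairs
$$\{x_\tau,y_\tau\},\qquad\{x_\tau,x'_\tau\},\qquad\{e_\tau,x'_\tau\},$$
respectively;
\item for each small item $x$ of level $j$, a {\em home} of the opposite color, with the digits and the remainder of $x$, except that digit $j+1$ is increased by $300$.
\end{itemize}

Fix a $2$-strong equilibrium. Players now want to minimize the room of their bins. We shall often use that a black and a white item which fit in a feasible bin can always move there together, in one of the two orders. The following fact is immediate from the list of items.

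\begin{fact}\label{fact:sums}
Within a level, the leading digits are distinct and at most $145$. Two white items add up to $201$, a white and a black one to a number in $[230,246]$, two black ones to a number in $[261,289]$, and three or more items to at least $331$.
\end{fact}

\begin{lemma}\label{lem:home2}
Every small item lies in a bin with an anchor, whose front comes after the level of the item. No home holds a small item other than its own.
\end{lemma}
\begin{IEEEproof}
Call an item of level $j$ {\em settled} if its bin has room at most $300u_{j+1}$. By Fact \ref{fact:digits}, settled items satisfy the first statement.

Suppose that the home of an item $x$ of level $j$ holds other small items. They are smaller than $x$, and we claim that they cannot all be settled. Suppose they are. If $x$ is absent, the leading digits of those of level $j$ add up to that of $x$. If $x$ is present, they all have levels after $j$, and those of level $j+1$ add up to $300$. Both cases contradict Fact \ref{fact:sums}.

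If some item is not settled, let $x$ be the smallest one. It is not at home, and by the claim its home is a singleton. Then $x$ gains by moving there. So all items are settled, and the claim gives the second statement.
\end{IEEEproof}

Lemma \ref{lem:home2} and Fact \ref{fact:sums} determine the possible contents of all bins. By induction on the levels, a collector holds one white and one black item at each level before its front at which it asks for something, and it holds no other small item. These pairs meet its demands. Thus it holds $e_\tau$ and $e'_\tau$ at its control level, and it evaluates its gates correctly. When it writes $b$ on a link, it holds the items $100+b$ and $130$. When it reads $b$, it holds the white item $101-b$ and a black item which no other collector uses.

The starter holds either no small item or the pair $\{z,y_{(0,0)}\}$. A switch holds either no small item, or its pair, in which case we call it {\em full}. The only exception is that $S^1_\tau$ may hold just $x_\tau$. This is possible only when colors are ignored, as both items are white.

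As before, call a collector or the starter {\em finished} if its residual is zero. A finished collector with state $q$ has room $W-U(q)\in[1,W]$, and the finished starter has room $W+1$. The full switches $S^1_\tau$, $S^2_\tau$, $S^3_\tau$ have room $W+2$, $W+3$, $W+4$, respectively. Every other bin has room more than $3u/4>W+4$.

\begin{lemma}\label{lem:switch}
There is exactly one finished bin $T$. Let $y_\tau$ be its key. Then $e_\tau$ is not in a switch, and no collector other than $T$ and that of $\tau$ holds a small item.
\end{lemma}
\begin{IEEEproof}
A finished bin holds $z$ and exactly one key, so there is at most one. If there is none, $z$ is at home and $y_{(0,0)}$ is at home or in its switch. Both gain by moving to the starter. So $T$ exists.

Let $\pi\neq\tau$ be a program. If $S^1_\pi$ is not full, then $y_\pi$ is at home. If $x_\pi$ is already in $S^1_\pi$, colors are ignored and $y_\pi$ gains by joining it. Otherwise, $x_\pi$ is at home or in $S^2_\pi$, and both items gain by moving to $S^1_\pi$. Hence $S^1_\pi$ is full, and so $S^2_\pi$ holds no small item. Suppose that the collector of $\pi$ is not $T$ and holds a small item. Then it holds $e_\pi$, so $S^3_\pi$ holds no small item and $x'_\pi$ is at home. Now $e_\pi$ and $x'_\pi$ gain by moving to $S^3_\pi$, a contradiction.

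Finally, $S^1_\tau$ is not full, because $y_\tau$ is in $T$. If $S^2_\tau$ were not full, both $x_\tau$ and $x'_\tau$ would lie in other bins with room at least $W+4$, and would gain by moving to $S^2_\tau$. So $S^2_\tau$ is full, and $S^3_\tau$ does not hold $e_\tau$.
\end{IEEEproof}

Write $\tau=(t,\beta)$ and let $B$ be the collector of $\tau$. Bin $T$ is either the starter or a collector of phase $t-1$, so $B\neq T$.

\begin{lemma}\label{lem:next2}
Bin $B$ has front $L$. If $T$ is a collector with state $q$, the state of $B$ is $f(q)\triangleright q$.
\end{lemma}
\begin{IEEEproof}
Assume that $B$ has front $j<L$. We claim that a white and a black item of level $j$ which meet its demand are both at home. For a control level or a gate, this follows from Lemma \ref{lem:switch}. The links written by $B$ are used only by phases $t$ and $t+1$, so $T$ holds none of their items. On a link read by $B$, bin $T$ holds at most one white item and the black item $130$, so one of the two suitable pairs is at home.

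After adding this pair to $B$, the residual is zero up to level $j$, non-negative everywhere and positive at level $L$. So the pair fits. By Fact \ref{fact:digits}, it leaves room less than $246u_{j+1}$, while the two homes have room $300u_{j+1}$. Both items gain, a contradiction.

Let $T$ be a collector with state $q$. Its key shows that $\beta=f(q)$. On link $(t-1,i)$ it holds the white item $100+q_i$. So $B$ holds $101-q_i$ and reads $q_i$.
\end{IEEEproof}

Let $q'$ be the state of $B$. Its demand at level $L$ is met by $z$ and the key of $(t+1,f(q'))$. This key differs from $y_\tau$, so it lies in a bin with room at least $W+2$. The two items can move to $B$ together, leaving room $W-U(q')\in[1,W]$. The key would gain, and so $z$ must not. Hence $T$ has room at most $W-U(q')$. It follows that $T$ is a collector, and that its state $q$ satisfies
$$U(q)\geq U(q')=U(f(q)\triangleright q).$$
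By the definition of $f$, the string $q$ solves {\sf Shift}.
\end{IEEEproof}

\end{document}
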